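\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\cL}{\mathcal L}

\title{Convergence Rates for Koopman Forecasts of Distributions:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Wang and Araki state that Dynamic Probability Density Decomposition, trained on a trajectory of length $M$, recovers the leading Koopman eigenpairs at rate $M^{-1/2}$ and has squared 2-Wasserstein forecast risk $O(M^{-1/2})$. We show that this statement is vacuous or false, depending on how one hypothesis is read, and we give a short proof of a corrected theorem. The proof uses one variance bound and one perturbation step, and needs no matrix concentration inequality or uniform convergence of density estimates. It gives finite-sample bounds with explicit bias terms. Under stated conditions on the weights and the density estimate, it also identifies exactly when the two claimed rates hold.
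\end{abstract}

\section{Introduction}\label{sec:intro}

Many time series in economics, demography and the health sciences record a whole distribution at each date, such as that of house prices or of ages at death. One way to forecast them is to regress in a tangent space of the Wasserstein space \citep{chen}. Another is the Dynamic Probability Density Decomposition (DPDD) of \citet{zhao}. It regards the distributions as marginals of a diffusion, estimates the leading Koopman eigenpairs by Extended Dynamic Mode Decomposition (EDMD; \citealp{williams}), and lets each mode decay at its own rate.

\citet{wa}, hereafter WA, weight the EDMD snapshots by a kernel estimate of the stationary density $p_s$. Their main result, Theorem~2, asserts that under their assumptions (B1)--(B4), a trajectory of length $M$ and a dictionary of size $J\ll M^{1/2}$ give
\begin{align}
 \mathrm{err}_M:=\max_{1\le j\le r}\bigl(|\hat\lambda_j-\lambda_j|+\|\hat\varphi_j-\varphi_j\|_{L^2(p_s)}\bigr)&=O_{\mathbb P}(M^{-1/2}),\label{eq:claim1}\\
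 \E\,W_2^2(p_{T+h},\hat p_{T+h})&=O(M^{-1/2}).\label{eq:claim2}
\end{align}
Their argument combines a matrix Bernstein inequality for mixing sequences, a perturbation bound for the inverse Gram matrix, and the Davis--Kahan theorem.

The statement needs correction. If (B3) is imposed at every size of an infinite dictionary, nothing satisfies the hypotheses (Appendix~\ref{app:assump}). If it is imposed on the dictionary in use, \emph{both conclusions are false}, for four separate reasons. First, the estimated eigenfunctions cannot leave the span of the dictionary. Second, the discarded modes do not become smaller as $M$ grows. Third, weighting samples from $p_s$ by $p_s$ produces moments under $p_s^2$, which biases the prescribed eigenvectors. Fourth, the kernel estimate is too inaccurate in high dimension.

We therefore prove finite-sample bounds that display these four errors, and deduce \eqref{eq:claim1} and \eqref{eq:claim2} when they are small. We treat both the algorithm that WA define and the idealized version to which their arguments apply. For the latter, the whole proof of the bounds consists of Lemmas~\ref{lem:var} and~\ref{lem:pert} and the short Appendices~\ref{app:spec} and~\ref{app:risk}. Two further lemmas handle the kernel estimate.

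The closest earlier analyses concern unweighted estimators. \citet{nuske} and \citet{philipp} bound the error of the EDMD matrix through its variances, and \citet{fassler} treat independent samples by least-squares theory. \citet{webber} bound spectral errors in two stages, using Rayleigh--Ritz theory for the dictionary and a perturbation expansion for the sample. \citet{inzerilli} obtain forecast bounds, uniform in the horizon, for other estimators. We take the variance approach from the first two papers and make two simplifications. We compare the estimator with a symmetric operator whose leading eigenpairs are \emph{exactly} the true ones, so that a single perturbation step handles sampling, dictionary and weights together. We also observe that \eqref{eq:claim2} tolerates a failure probability of order $M^{-1/2}$, so that Markov's inequality is enough. The auxiliary lemmas use classical ideas, credited where they appear.

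Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:model} states the results. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:disc} lists what remains unsettled. The proofs of the bounds are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The assumptions of this section hold throughout. Appendix~\ref{app:assump} compares them with those of WA.

\subsection{The 2-Wasserstein Distance}

All densities are supported in a cube $S\subset\R^d$, and $W_2^2(p,p')$ is the least value of $\E|X-X'|^2$ over couplings of $p$ and $p'$. Leaving the common mass in place gives $W_2^2(p,p')\le\frac12\operatorname{diam}(S)^2\|p-p'\|_1$. This suffices when $p_s$ is known. For kernel estimates we use a refinement. Let $\mathcal Q_\ell$ be the partition of $S$ into $2^{\ell d}$ equal cubes, and put
\[
 [u]=\sum_{\ell\ge0}4^{-\ell}\sum_{Q\in\mathcal Q_\ell}\Bigl|\int_Qu\Bigr|,
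 \qquad\text{so that}\qquad \Bigl|\int u\Bigr|\le[u]\le\tfrac43\|u\|_1 .
\]
By Lemma~5 of \citet{fg}, which follows \citet{dss}, probability densities on $S$ satisfy
\begin{equation}\label{eq:dyadic}
 W_2^2(p,p')\le C_S\,[p-p'].
\end{equation}

\subsection{The Diffusion and Its Koopman Semigroup}

Let $X_t$ be a diffusion with generator $\cL$ and a bounded, compactly supported stationary density $p_s$. Take $S$ to contain the $1$-neighbourhood of that support. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p_s)$, and also use $\|\cdot\|$ for operator norms. We assume that $\cL$ is self-adjoint, with an orthonormal eigenbasis $\varphi_0=1,\varphi_1,\dots$ and eigenvalues
\[
 0=\lambda_0>\lambda_1>\dots>\lambda_r>\lambda_{r+1}\ge\lambda_{r+2}\ge\cdots.
\]
Taking the sampling interval as the unit of time, set
\[
 K=e^{\cL},\qquad \mu_j=e^{\lambda_j},\qquad \gamma=\min_{0\le j\le r}(\mu_j-\mu_{j+1}).
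\]
The densities to be forecast are $p_t=p_sq_t$, where $q_t=e^{t\cL}q_0$ and $q_0\in L^2(p_s)$.

\subsection{Weighted EDMD}

The dictionary $\Psi=(\psi_1,\dots,\psi_J)^\top$ is orthonormal in $L^2(p_s)$, with $\psi_1=1$ and $B:=\sup_S|\Psi|^2<\infty$. Its span is $V$. Given a stationary trajectory $z_1,\dots,z_{M+1}$ and a weight function $w$, put
\[
 G_M=\frac1M\sum_{k=1}^Mw(z_k)\Psi(z_k)\Psi(z_k)^\top,\qquad
 A_M=\frac1M\sum_{k=1}^Mw(z_k)\Psi(z_{k+1})\Psi(z_k)^\top,
\]
and $\hat K_M=A_MG_M^\dagger$. Normalizing the weights does not change $\hat K_M$.

Order the eigenvalues $\hat\mu_0,\hat\mu_1,\dots$ of $\hat K_M$ by decreasing modulus. For $1\le j\le r$ let $\hat\lambda_j=\log\hat\mu_j$ and $\hat\varphi_j=\hat\xi_j^\top\Psi$, where $\hat\xi_j$ is a unit eigenvector with sign chosen so that $\langle\hat\varphi_j,\varphi_j\rangle\ge0$. WA use right eigenvectors and \citet{zhao} use left ones; we allow either. If $\hat\mu_1,\dots,\hat\mu_r$ are not all present, simple and positive, the estimator \emph{fails} and $\mathrm{err}_M=\infty$.

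The kernel density estimate is
\[
 \hat p_s(x)=\frac1M\sum_{k=1}^M\kappa_b(x-z_k),\qquad \kappa_b(x)=b^{-d}\kappa(x/b),\quad 0<b\le1 .
\]
Here $\kappa$ is a continuous symmetric probability density, supported in the unit ball, whose Fourier transform is integrable.

\section{Model and Guarantees}\label{sec:model}

\subsection{The Forecast and Its Bias Terms}

Given a baseline density $\bar p$ and a horizon $h\ge1$, the forecast is
\[
 \hat p_{T+h}=\frac{\bar p\,\hat q^{\,+}}{\int\bar p\,\hat q^{\,+}},\qquad
 \hat q=1+\sum_{j=1}^r\hat\mu_j^{\,h}\Bigl(\int\hat\varphi_j\,p_T\Bigr)\hat\varphi_j .
\]
It does not depend on the signs of the $\hat\varphi_j$. We take the positive part and normalize because $W_2$ is defined only for probability measures. If the estimator fails or the denominator vanishes, we set $\hat p_{T+h}=\bar p$. There are two versions.
\begin{itemize}
\item The \emph{kernel estimator} has $w=\bar p=\hat p_s$. This is the algorithm in Section~4.3 of WA.
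\item The \emph{idealized estimator} has $w=1$ and $\bar p=p_s$. This is the version to which their arguments apply: their Lemma~1 centres $G_M$ and $A_M$ at unweighted moments, and the proof of their Theorem~4 has no baseline error.
\end{itemize}

Let $\rho(x)=\E w(x)$, which is $\kappa_b*p_s$ or $1$ respectively, and regard $\rho$ as a multiplication operator. Let $\Pi$ and $P$ be the orthogonal projections onto $V$ and $\operatorname{span}(\varphi_0,\dots,\varphi_r)$, with complements $\Pi^\perp$ and $P^\perp$. The dictionary, weighting and truncation biases are
\[
 \delta=\|\Pi^\perp P\|,\qquad
 \omega=\|\Pi\rho\,\Pi^\perp K\Pi\|,\qquad
 \tau=\|P^\perp q_{T+h}\|\le e^{\lambda_{r+1}(T+h)}\|q_0\|.
\]
Assumption (B2) of WA says that $\delta=O(J^{-\alpha})$ for some $\alpha>0$. The bias $\omega$ vanishes for the idealized estimator, and also whenever $KV\subset V$. Finally, put
\[
 g=\min_{f\in V,\ \|f\|=1}\langle f,\rho f\rangle,\qquad
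 \eta=\frac{Bs_M+\delta+\omega}{g},\qquad
 s_M=\begin{cases}M^{-1/2}&\text{(idealized)},\\ M^{-1/2}+(Mb^d)^{-1}&\text{(kernel)}.\end{cases}
\]
Constants $C$ depend only on $d,r,\gamma,S,\kappa,\|p_s\|_\infty$ and $\|q_0\|$. They do not depend on the dictionary or on $M,b,T,h$.

\subsection{Spectral Convergence}

\begin{theorem}[Spectral Error]\label{thm:spec}
For both estimators, $\E\min(1,\mathrm{err}_M)\le C\eta$. If left eigenvectors are used and $\omega\le g\gamma/16$, the term $\omega$ may be deleted from $\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:spec}. For the idealized estimator $g=1$, so under (B2) the bound is $O(BM^{-1/2}+J^{-\alpha})$. With $B$ bounded, this is the bound of Theorem~3 of WA. It also covers growing dictionaries: if $B=O(J)$, it tends to zero whenever $1\ll J\ll M^{1/2}$.

\subsection{Wasserstein Error Bound}

Let $v_M$ equal $M^{-1/2}$ for $d\le3$, $M^{-1/2}\log(1+M)$ for $d=4$, and $M^{-2/d}$ for $d\ge5$.

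\begin{corollary}[Forecast Risk]\label{cor:risk}
With either form of $\eta$ in Theorem~\ref{thm:spec},
\[
 \E\,W_2^2(p_{T+h},\hat p_{T+h})\le C(\eta'+\tau),\qquad
 \eta'=\begin{cases}\eta&\text{(idealized)},\\ \sqrt B\,\bigl(\eta+v_M+\|\rho-p_s\|_1\bigr)&\text{(kernel)}.\end{cases}
\]
\end{corollary}

The proof is in Appendix~\ref{app:risk}. A truncation term also appears in Theorem~4 of WA, although their main theorem omits it.

\subsection{Main Theorem}

These bounds give the corrected form of Theorem~2 of WA, proved in Appendix~\ref{app:main}.

\begin{theorem}[The $M^{-1/2}$ Rates for DPDD]\label{thm:main}
Let the dictionary, which may vary with $M$, satisfy $B=O(1)$. For the kernel estimator assume also that $b\to0$, $Mb^{2d}\ge1$ and $\omega=O(M^{-1/2})$. With left eigenvectors, $\omega\le g\gamma/16$ may replace the last condition.
\begin{enumerate}
\item (Spectrum) The rate \eqref{eq:claim1} holds if and only if $\delta=O(M^{-1/2})$.
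\item (Forecast) Let $\delta=O(M^{-1/2})$. For the kernel estimator assume also that $d\le2$, $p_s\in C^2(\R^d)$ and $b\le M^{-1/4}$. Then \eqref{eq:claim2} holds if $\tau=O(M^{-1/2})$. For fixed $p_0,T,h$ this condition reads $\tau=0$, and it is also necessary.
\end{enumerate}
\end{theorem}

For the idealized estimator there is no restriction on the dimension. For the kernel estimator with $d=1$, both parts allow $b=M^{-\beta}$ with $\frac14\le\beta\le\frac12$, which includes the range $\frac13<\beta<\frac12$ recommended in Lemma~4 of WA. The condition on $\tau$ holds for every initial density once $T+h\ge(\log M)/(2|\lambda_{r+1}|)$.

\section{Counterexamples}\label{sec:counter}

\subsection{A Diffusion Satisfying the Hypotheses}

Consider the equation, with Lipschitz coefficients,
\begin{equation}\label{eq:ex}
 dX_t=-2X_t\,dt+\sqrt2\,(1-X_t^2)^+\,dW_t .
\end{equation}
Every solution enters $(-1,1)$. There $\Theta=\operatorname{artanh}X$ solves the non-explosive equation
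\[
 d\Theta=-U'(\Theta)\,dt+\sqrt2\,dW,\qquad U(\theta)=\cosh^2\theta-2\log\cosh\theta .
\]
Hence $p_s\propto(1-x^2)^{-2}e^{-1/(1-x^2)}$ on $(-1,1)$. This density is even, and smooth on $\R$ when extended by zero.

The process $\Theta$ is elliptic and $\cL\theta^2\le c-\theta^2$ for a constant $c$, so it is exponentially $\beta$-mixing by the Lyapunov criterion of \citet{mt}. Moreover, $-\cL$ is unitarily equivalent to a Schr\"odinger operator on $\R$ with potential $U'^2/4-U''/2\to\infty$. Such an operator has discrete simple spectrum, and its $j$th eigenfunction has exactly $j$ zeros \citep[Chapter~2]{bs}. Since $\cL x=-2x$, we get $\varphi_1\propto x$.

Thus \eqref{eq:ex}, with $r=1$ and any finite orthonormal polynomial dictionary, satisfies (B1)--(B4). If $x\notin V$, then \eqref{eq:claim1} fails because $\hat\varphi_1\in V$. The failures below persist even when $\delta=0$.

\subsection{Truncation, Weighting and Dimension}

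\begin{proposition}\label{prop:counter}
\begin{enumerate}[label=(\alph*)]
\item For every diffusion in Section~\ref{sec:prelim}, every fixed dictionary and every fixed $T,h$, there is a bounded $q_0$ for which the forecast risk does not tend to zero.
\item For \eqref{eq:ex} and $r=1$ there is a polynomial dictionary with $\delta=0$ for which the kernel estimator with right eigenvectors is inconsistent whenever $b\to0$ and $Mb\to\infty$.
\item If $d\ge5$, $q_0$ is bounded and $b=M^{-\beta}$ with $\beta>1/d$, the kernel estimator violates \eqref{eq:claim2}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $u\ne0$ in $L^2(p_s)$ with $|u|\le1$, orthogonal to the finite-dimensional space $e^{T\cL}V$, which contains $1$. The initial densities $p_s(1\pm u)$ give the same vector $\int\Psi p_T$, hence the same forecast. They give different densities at time $T+h$, because $e^{(T+h)\cL}$ is injective. By the triangle inequality the sum of the two risks is bounded away from zero.

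(b) Suppose that $K(xp_s)\in\operatorname{span}(1,x,xp_s)$. This span is then $K$-invariant, hence spanned by eigenfunctions, so $\cL(xp_s)=a+a'x+a''xp_s$. Letting $x\to\pm1$ gives $a=a'=0$. Thus $xp_s$ is an eigenfunction that is neither orthogonal nor proportional to $x$, contradicting simplicity.

Since polynomials are dense, there is therefore a unit polynomial $\psi$ orthogonal to $1$, $x$ and $xp_s$, but not to $K(xp_s)$. Take $\Psi=(1,\varphi_1,\psi)^\top$. By Lemma~\ref{lem:weights} and $\|\rho-p_s\|_1\to0$, the matrices $G_M$ and $A_M$ converge in probability to those of the operators $G_0=\Pi p_s\Pi$ and $A_0=\Pi Kp_s\Pi$ on $V$. Here $G_0$ is positive definite. By parity and the choice of $\psi$, $G_0\varphi_1=c\varphi_1$ with $c>0$. Hence
\[
 \langle\psi,A_0G_0^{-1}\varphi_1\rangle=c^{-1}\langle\psi,K(p_s\varphi_1)\rangle\ne0 .
\]
So $\varphi_1$ is not an eigenvector of the limit of $\hat K_M$, and cannot be a limit of its right eigenvectors.

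(c) The forecast is supported within distance $b$ of $z_1,\dots,z_M$. Since $p_{T+h}\le\|p_s\|_\infty\|q_0\|_\infty$, for small fixed $c>0$ the balls of radius $cM^{-1/d}$ about these points carry at most half its mass. For large $M$ this gives $W_2^2\ge\frac12(cM^{-1/d}-b)^2\gg M^{-1/2}$. This is the usual quantization lower bound. Independent copies of \eqref{eq:ex}, run at distinct speeds, supply examples in every dimension.
\end{proof}

\section{Discussion}\label{sec:disc}

We have not proved the printed theorem, which is false on its non-vacuous reading. For the idealized estimator, Theorem~\ref{thm:main} gives its two conclusions in exactly the cases where both are true. For the kernel estimator our conditions on the kernel, the bandwidth and $\omega$ are sufficient, but we do not claim that they are the weakest possible. Proposition~\ref{prop:counter}(b) shows that some condition on $\omega$ is needed with right eigenvectors. We have not decided whether the milder one is needed with left eigenvectors.

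We also leave open the forecast rate with a single bandwidth in dimensions three and four. The proof never uses that weights and baseline share a bandwidth. Taking $M^{-1/(2d)}$ for the former and $M^{-1/4}$ for the latter extends part~2 to $d=3$, and its upper bound to $d=4$ with a logarithmic loss. We make no claim of minimax optimality.

\appendix

\section{Standing Assumptions}\label{app:assump}

The orthonormal eigenbasis is assumed in Section~3.1 of WA. Simplicity of the leading eigenvalues is assumed in their Theorem~1, and is needed for the individual $\varphi_j$ to be determined. The orthonormal dictionary and the compact support are in their Appendix~A.1, and boundedness of $p_s$ follows from their (A1). We do not use the mixing bound in (B1), and (B4) follows from orthonormality.

Assumption (B3) reads $\sup|\Psi|^4\le C_\Psi$ on the support of $p_s$. After extending $\Psi$ to $S$ with the same bound, this is $B=O(1)$. It implies
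\[
 J=\int|\Psi|^2p_s\le C_\Psi^{1/2},
\]
so it cannot hold for all $J$.

Our assumption on $\kappa$ is stronger than their (A2). Its Fourier condition holds for all smooth compactly supported kernels, and for all Lipschitz compactly supported kernels when $d=1$. Compact support keeps the forecast in $S$, as their (C1) requires. It is not used in Theorem~\ref{thm:spec}, which therefore also covers Gaussian kernels.

\section{Auxiliary Lemmas}\label{app:lemmas}

For $f$ with values in a real or complex Euclidean space, write
\[
 \nu f=\E f(z_1,z_2),\qquad \nu_Mf=\frac1M\sum_{k=1}^Mf(z_k,z_{k+1}),\qquad \D=\nu_M-\nu .
\]
A function of one variable is evaluated at the first argument. The first lemma is the standard variance bound under a spectral gap, used for EDMD by \citet{nuske} and \citet{philipp}.

\begin{lemma}[Variance]\label{lem:var}
$\E|\D f|^2\le 3\,\nu|f|^2/(\gamma M)$.
\end{lemma}

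\begin{proof}
We may assume $\nu f=0$. Let $u(z_2)$ and $v(z_1)$ be the conditional expectations of $f(z_1,z_2)$ given $z_2$ and $z_1$. By the Markov property the covariance at lag $k\ge1$ is $\langle u,K^{k-1}v\rangle$. As $v$ has mean zero, its modulus is at most $(1-\gamma)^{k-1}\nu|f|^2$. Sum over $k$.
\end{proof}

The next lemma combines the localization of \citet{bf} with the one-vector case of the residual argument of \citet{dk}. The perturbation need not be symmetric.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $H$ be a real symmetric matrix with orthonormal eigenvectors $\varphi_0,\dots,\varphi_r$ for $\mu_0,\dots,\mu_r$, and with its remaining eigenvalues in $[0,\mu_{r+1}]$. Let $E$ be real with $\|E\|\le\gamma/4$. Then the $r+1$ eigenvalues $\hat\mu_j$ of $H+E$ of largest modulus are real and simple, $|\hat\mu_j-\mu_j|\le\gamma/4$, and suitably signed unit eigenvectors satisfy
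\[
 |\hat\mu_j-\mu_j|+\|\hat\varphi_j-\varphi_j\|\le5\|E\varphi_j\|/\gamma .
\]
\end{lemma}

\begin{proof}
If $(H+tE)v=\zeta v$ with $\|v\|=1$ and $0\le t\le1$, then
\begin{equation}\label{eq:loc}
 \operatorname{dist}(\zeta,\operatorname{spec}H)\le\|(H-\zeta)v\|\le\|Ev\|\le\gamma/4 .
\end{equation}
By continuity in $t$, the closed disc of radius $\gamma/4$ about $\mu_j$, $j\le r$, contains exactly one eigenvalue of $H+E$. It is real because non-real eigenvalues come in conjugate pairs. All the others have modulus at most $\mu_{r+1}+\gamma/4$.

Write $\hat\varphi_j=a\varphi_j+u$ with $0\le a\le1$ and $u\perp\varphi_j$. Projecting $(H-\hat\mu_j)\hat\varphi_j=-E\hat\varphi_j$ onto $\varphi_j^\perp$ gives
\[
 \tfrac34\gamma\|u\|\le\|E\hat\varphi_j\|\le\|E\varphi_j\|+\tfrac14\gamma\|u\|.
\]
Thus $\|u\|\le2\|E\varphi_j\|/\gamma$. Finally $\|\hat\varphi_j-\varphi_j\|\le\sqrt2\|u\|$, and $|\hat\mu_j-\mu_j|\le\|E\hat\varphi_j\|\le\frac32\|E\varphi_j\|$ by \eqref{eq:loc}.
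\end{proof}

The remaining two lemmas concern only the kernel estimator. The first uses the decomposition of \citet{hoeffding}, familiar for density-weighted averages from \citet{pss}, and the Fourier device of \citet{parzen}.

\begin{lemma}[Estimated Weights]\label{lem:weights}
If $|F|\le1$, then $\E|\nu_M(\hat p_sF)-\nu(\rho F)|\le C\bigl(M^{-1/2}+(Mb^d)^{-1}\bigr)$.
\end{lemma}

\begin{proof}
Write $\kappa(x)=\int e^{it\cdot x}\tilde\kappa(t)\,dt$ with $\tilde\kappa\in L^1$. Put $e_t(x)=e^{it\cdot x/b}$ and $u(x)=\E[\kappa_b(z_1-x)F(z_1,z_2)]$. Then
\begin{align*}
 \nu_M(\hat p_sF)-\nu(\rho F)
 &=\D(\rho F)+\nu\bigl((\hat p_s-\rho)F\bigr)+\D\bigl((\hat p_s-\rho)F\bigr)\\
 &=\D(\rho F)+\D u+b^{-d}\int\D(e_tF)\,\D(e_{-t})\,\tilde\kappa(t)\,dt .
\end{align*}
Both $|\rho F|$ and $|u|$ are at most $\|p_s\|_\infty$. Apply Lemma~\ref{lem:var} to each $\D$, using Cauchy--Schwarz for the product.
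\end{proof}

The second adapts the computation in Section~3 of \citet{fg}.

\begin{lemma}[Estimated Baseline]\label{lem:base}
If $f$ is deterministic and $|f|\le1$, then $\E\,[(\hat p_s-p_s)f]\le C(v_M+\|\rho-p_s\|_1)$, with $[\,\cdot\,]$ as in \eqref{eq:dyadic}.
\end{lemma}

\begin{proof}
We have $\int_Q(\hat p_s-\rho)f=\D u_Q$, where $u_Q(z)=\int_Q\kappa_b(x-z)f(x)\,dx$ satisfies $\nu u_Q^2\le\nu|u_Q|\le\int_Q\rho$. Lemma~\ref{lem:var} and Cauchy--Schwarz give
\[
 \sum_{Q\in\mathcal Q_\ell}\E|\D u_Q|\le\min\bigl(2,\ C2^{\ell d/2}M^{-1/2}\bigr).
\]
Multiplying by $4^{-\ell}$ and summing gives $Cv_M$. Add $[(\rho-p_s)f]\le\frac43\|\rho-p_s\|_1$.
\end{proof}

\section{Proof of the Spectral Bound}\label{app:spec}

We prove Theorem~\ref{thm:spec}. Use the basis $\Psi$ to identify $J\times J$ matrices with operators on $V$, extended by zero on $V^\perp$. Put $K_*=\Pi K\Pi$ and $m=\|\rho\|_\infty$, so that $g\le m\le C$.

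\paragraph{Step 1 (comparison operator).}
Let $R=P+P^\perp\Pi P^\perp$ and $H=RKR$. The symmetric contraction $R$ fixes $\varphi_0,\dots,\varphi_r$ and preserves their orthogonal complement. Hence $H$, acting on the finite-dimensional space $V+\operatorname{ran}P$, satisfies the hypothesis of Lemma~\ref{lem:pert}. Since $R-\Pi=\Pi^\perp P+P\Pi^\perp P^\perp$ has norm at most $2\delta$, we have $\|H-K_*\|\le4\delta$.

\paragraph{Step 2 (sampling error).}
Put $G=\Pi\rho\Pi$, $A^\top=\Pi\rho K\Pi$ and $Z=\|G_M-G\|+\|A_M-A\|$. The matrices $\Psi(y)\Psi(x)^\top$ have Frobenius norm at most $B$. So $\E Z\le CBs_M$, by Lemma~\ref{lem:var} for the idealized estimator and Lemma~\ref{lem:weights} for the kernel estimator. Let
\[
 Y=(Z+m\delta+\omega)/g,\qquad \Omega=\{Y\le\gamma/32\},
\]
deleting $\omega$ from $Y$ in the second case of the theorem. Then $\delta\le Y$ and $\E Y\le C\eta$. Markov's inequality gives $\mathbb P(\Omega^c)\le C\eta$.

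\paragraph{Step 3 (perturbation).}
On $\Omega$ we have $Z\le g/2$, so $G_M$ is invertible on $V$ with $\|G_M^{-1}\|\le2/g$, and
\[
 \hat K_M^\top-K_*=G_M^{-1}\bigl\{(A_M-A)^\top-(G_M-G)K_*+N\bigr\},\qquad N=A^\top-GK_*=\Pi\rho\,\Pi^\perp K\Pi .
\]
Here $\|N\|=\omega$, and $N\varphi_j=\Pi\rho\,\Pi^\perp(\mu_j-K)\Pi^\perp\varphi_j$ has norm at most $m\delta$ for $j\le r$. Therefore $E=\hat K_M^\top-H$ satisfies
\[
 \|E\|\le\frac{2(Z+\omega)}g+4\delta\le\frac\gamma4,\qquad
 \|E\varphi_j\|\le\frac{2(Z+m\delta)}g+4\delta\le6Y .
\]
When $\omega$ is kept in $Y$, we also have $\|E^\top\varphi_j\|\le\|E\|\le4Y$.

Apply Lemma~\ref{lem:pert} to $H+E=\hat K_M^\top$ for left eigenvectors, or to $H+E^\top=\hat K_M$ for right eigenvectors. For $1\le j\le r$, both $\mu_j$ and $\hat\mu_j$ lie in $I=[3\gamma/4,\,1-3\gamma/4]$. In particular $\hat\mu_j>0$, so its eigenvector lies in $V$ and the estimator does not fail. The logarithm is Lipschitz on $I$, so
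\begin{equation}\label{eq:good}
 \mathrm{err}_M\le CY\quad\text{on }\Omega .
\end{equation}
Hence $\E\min(1,\mathrm{err}_M)\le C\,\E Y+\mathbb P(\Omega^c)\le C\eta$. \qed

\section{Proof of the Forecast Bound}\label{app:risk}

We prove Corollary~\ref{cor:risk}. Write $q=q_{T+h}$, $p=p_sq$ and $u=\bar p\,\hat q^{\,+}$.

\paragraph{Step 1 (retained modes).}
We have $Pq=1+\sum_{j=1}^r\mu_j^h\langle q_T,\varphi_j\rangle\varphi_j$, and $\hat q$ is the same expression in the estimated eigenpairs. Also $\|q_T\|\le\|q_0\|$, and $x\mapsto x^h$ is Lipschitz on $I$ uniformly in $h\ge1$. So \eqref{eq:good} gives $\|\hat q-Pq\|\le CY$ on $\Omega$. We claim that
\begin{equation}\label{eq:lim}
 \E\bigl(1_\Omega\cdot[u-p_s(Pq)^+]\bigr)\le C\eta' .
\end{equation}
For the idealized estimator this follows from $\|u-p_s(Pq)^+\|_1\le\|\hat q-Pq\|$.

For the kernel estimator let $f=\Pi Pq$, so that $\|f-Pq\|\le C\delta$, and write
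\[
 u-p_s(Pq)^+=\hat p_s(\hat q^{\,+}-f^+)+p_s\bigl(f^+-(Pq)^+\bigr)+(\hat p_s-p_s)f^+ .
\]
Every $v\in V$ satisfies $\sup_S|v|\le\sqrt B\|v\|$. On $\Omega$ the first two terms therefore have $L^1$ norm at most $C\sqrt B\,Y$. Lemma~\ref{lem:base} bounds the third, since $f^+$ is deterministic and at most $C\sqrt B$. This proves \eqref{eq:lim}.

\paragraph{Step 2 (truncation and normalization).}
Since $q\ge0$, we have $\|p_s(Pq)^+-p\|_1\le\|Pq-q\|=\tau$. Also
\[
 \|\hat p_{T+h}-u\|_1=\Bigl|1-\int u\Bigr|\le[u-p],
\]
including when $u=0$. By \eqref{eq:dyadic},
\[
 W_2^2(p,\hat p_{T+h})\le C[u-p]\le C[u-p_s(Pq)^+]+C\tau .
\]
Use this and \eqref{eq:lim} on $\Omega$. On $\Omega^c$, which has probability at most $C\eta$, use $W_2^2\le\operatorname{diam}(S)^2$. \qed

\section{Proof of the Main Theorem}\label{app:main}

We first check that $g$ is bounded below. For the idealized estimator $g=1$. For the kernel estimator, $b\to0$ gives $\|\rho-p_s\|_1\le1/(4B)$ for large $M$. With $t=1/(4B|S|)$,
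\[
 \int_{\{\rho<t\}}p_s\le t|S|+\|\rho-p_s\|_1\le\frac1{2B}.
\]
A unit vector $f\in V$ has $f^2\le B$, so $\int_{\{\rho\ge t\}}f^2p_s\ge\frac12$. Hence $g\ge t/2$.

If $\delta=O(M^{-1/2})$, the hypotheses now give $\eta=O(M^{-1/2})$, and \eqref{eq:claim1} follows from Theorem~\ref{thm:spec} and Markov's inequality. Conversely, $1$ and all $\hat\varphi_j$ lie in $V$, so
\[
 \mathrm{err}_M\ge\max_{1\le j\le r}\|\Pi^\perp\varphi_j\|\ge\delta/\sqrt r .
\]
This proves part~1.

In part~2, Taylor's formula and the symmetry of $\kappa$ give $\|\rho-p_s\|_1=O(b^2)$ for the kernel estimator. So $\eta'=O(M^{-1/2})$ for both estimators, and Corollary~\ref{cor:risk} gives \eqref{eq:claim2} when $\tau=O(M^{-1/2})$.

Conversely, fix $p_0,T,h$. By \eqref{eq:lim} and \eqref{eq:dyadic}, the forecast converges in probability, in $W_2$, to $c\,p_s(Pq)^+$, where $1/c=\int p_s(Pq)^+\ge1$. If the risk tends to zero, then $q=c(Pq)^+$. Hence $\|q\|\le\|Pq\|$, which means that $\tau=0$. \qed

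\end{document}
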